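# Approximating Bayesian Persuasion with Mediators: The Two-State Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender reaches a receiver through a chain of mediators, each of whom may strategically garble what she is told. For two states and piecewise affine indirect utilities, we give a polynomial-time approximation scheme that handles any number of mediators. It loses at most $\delta$ of the sender's equilibrium value and relaxes the equilibrium conditions by $\delta$. Its running time cannot be made polynomial in $1/\delta$ unless $\mathrm P=\mathrm{NP}$. Under the exponential time hypothesis, no such scheme exists for three states. With five states and any fixed number $n\ge2$ of mediators, approximating the value within a small constant is hard for the $n$-th level of the polynomial hierarchy.

## 1 Introduction

Much of the appeal of Bayesian persuasion (Kamenica and Gentzkow [14]) comes from its tractability: the sender's problem is a linear program. This program presumes that the receiver hears the sender directly. In practice, a report often climbs several layers of management, or passes through editors and censors, and each layer can suppress part of it.

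Arieli, Babichenko, and Sandomirskiy [4], henceforth ABS, model this by a chain
$$S\to M_1\to\dots\to M_n\to R$$
in which agents commit to their policies one after another. They express the sender's value through a recursion with one level for each mediator. The resulting problem is non-convex, and they ask whether its value can be approximated efficiently.

The recursion gives little reason for optimism. Whether $M_1$ wants to garble depends on which of her garblings survive $M_2$, which depends on which of those survive $M_3$, and so on. A tiny error at one level can change the options at the next level drastically. Moreover, a receiver with finitely many actions makes payoffs discontinuous, so beliefs cannot simply be rounded to a grid.

We show that the answer depends on the number of states. Utilities are normalized to $[0,1]$, and $V^\varepsilon$ denotes the sender's value in the $\varepsilon$-equilibria of ABS.

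For **two states** and piecewise affine indirect utilities, there is a polynomial-time approximation scheme (Theorem 3.1). It finds a policy worth at least $V^\varepsilon-\delta$ that all the mediators transmit unchanged, in an equilibrium whose tolerance $\varepsilon$ is relaxed by $\delta$. The case $\varepsilon=0$ is covered whenever an exact equilibrium exists. The exponent of the running time is $O(1/\delta)$, whatever the numbers of mediators and actions, and the receiver's behavior is not relaxed. A fully polynomial scheme would imply $\mathrm P=\mathrm{NP}$ (Theorem 3.3).

For **three states**, with the number of mediators part of the input, the exponential time hypothesis (ETH) rules out such a scheme (Theorem 4.2). Under ETH, two states are therefore the exact threshold.

For **five states**, even a short chain is intractable. For every fixed $n\ge2$, approximating the value within a constant depending on $n$ is $\Sigma_n^p$-hard (Theorem 4.3). This holds under any tie-breaking by the mediators and with a constant slack in incentives. Each additional mediator thus supplies another quantifier.

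### 1.1 Related work

**Mediated persuasion.** The model and its recursive characterization are due to ABS [4] and, independently, Mahzoon [17], who solves the case of two states and two actions. The one-mediator case is close to the attention-management problem of Lipnowski et al. [16]. We know of no earlier approximation scheme for a chain with a general finite action set.

**Adding information.** In Li and Norman [15], successive senders add information. Yang and Yang [20] show that nested problems of that kind decompose, and that the property responsible fails for garbling.

**Algorithmic persuasion.** The computational study of persuasion goes back to Dughmi and Xu [8]. Castiglioni et al. [6] study guarantees that relax both optimality and incentives, and Hossain et al. [11] prove hardness for competing senders. Zabarnyi [21] treats hierarchies of receivers who do not garble.

**Techniques.** Representing one-dimensional experiments by curves is standard [9, 18], and garbling a channel down to few outputs is familiar in coding theory [19]. Our trimming lemma is an instance of the embedding of measures used by Beiglböck and Juillet [5]. Supporting play by worst continuation equilibria goes back to Abreu [2]. Theorem 4.2 uses blocks of square-root size, as in Aaronson et al. [1]. Theorem 4.3 is in the spirit of Jeroslow's result on multilevel programs [13] and uses the neighborliness of cyclic polytopes.

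## 2 Model

There is a finite set of states $\Omega$ with prior $p$. An *experiment* is a distribution of beliefs with mean $p$. We write $\nu\preceq\mu$, and call $\nu$ a *garbling* of $\mu$, if $\nu$ is a mean-preserving contraction of $\mu$. The sender is agent $0$, and mediator $M_i$ is agent $i$.

The sender holds an experiment $\mu_0$, which is full revelation unless stated otherwise. All experiments below are garblings of $\mu_0$. The sender selects $\mu_1$. Mediator $M_i$ receives $\mu_i$ and either *passes* it or garbles it into some $\mu_{i+1}\preceq\mu_i$. Every policy other than the identity counts as garbling, even one that only renames signals. The *outcome* is $\mu_{n+1}$. Strategies may depend on the entire history.

As in ABS, the receiver's best reply is fixed and summarized by measurable indirect utilities $v_i:\Delta(\Omega)\to[0,1]$. Put $w_i(\mu)=\int v_i\,d\mu$ and $w=(w_0,\dots,w_n)$. A move is a *$b$-best reply* if, given the successors' strategies, no other move raises the mover's payoff by more than $b$.

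**Definition 2.1.** A strategy profile is a *$b$-equilibrium* if it prescribes a $b$-best reply at every history. It is an *$(a,b)$-equilibrium* if, in addition, every mediator passes whenever passing is an $a$-best reply.

The additional condition is vacuous for $a<0$. The $(\varepsilon,\varepsilon)$-equilibria are the $\varepsilon$-equilibria with refined tie-breaking of ABS. Let $V^\varepsilon$ be the supremum of the sender's payoff over them.

### 2.1 Technical assumptions and the recursion

For $\varepsilon>0$, backward induction produces an $(\varepsilon,\varepsilon)$-equilibrium. **Whenever we use $\varepsilon=0$, we assume that a $(0,0)$-equilibrium exists.**

An instance $\Gamma$ lists $p$, $\varepsilon$, a finitely supported $\mu_0$, and piecewise affine indirect utilities, all with rational data. Its bit length is $|\Gamma|$. Discontinuities are allowed. A receiver with finitely many actions who breaks ties by a fixed priority order gives such utilities.

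Let $\mathcal M_{n+1}$ contain all experiments. Following ABS, define
$$W_i(\mu)=\sup\{w_i(\nu):\nu\in\mathcal M_{i+1},\ \nu\preceq\mu\},\qquad
\mathcal M_i=\{\mu\in\mathcal M_{i+1}:w_i(\mu)\ge W_i(\mu)-\varepsilon\}.$$
Each $W_i$ is monotone, and each $\mathcal M_i$ contains the uninformative experiment $\delta_p$. The next lemma restates their characterization in the form we need.

**Lemma 2.2.**

(i) In an $(\varepsilon,\varepsilon)$-equilibrium, agent $i$ holding $\mu$ can bring about exactly the outcomes $\nu\in\mathcal M_{i+1}$ with $\nu\preceq\mu$. Hence $V^\varepsilon=W_0(\mu_0)$.

(ii) For all $k\ge1$, $\mu$, and $\eta>0$, some $\alpha\in\mathcal M_k$ satisfies $\alpha\preceq\mu$ and $w_k(\alpha)\ge W_k(\mu)-\eta$.

*Proof.* Suppose (i) holds for a mediator $i$, as it does for $i=n$. The outcome $o$ of her subgame satisfies $w_i(o)\ge W_i(\mu)-\varepsilon\ge W_i(o)-\varepsilon$, so $o\in\mathcal M_i$. If $\mu\in\mathcal M_i$, passing is an $\varepsilon$-best reply and $o=\mu$. This gives (i) for $i-1$.

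For (ii), take $\alpha$ within $\min(\varepsilon,\eta)$ of the supremum if $\varepsilon>0$, and take an equilibrium outcome if $\varepsilon=0$. ∎

## 3 Two States

Identify beliefs with points of $[0,1]$. In Theorem 3.1 and Proposition 3.2, $\mu_0$ need not be full revelation. They therefore also cover real-valued states when indirect utilities depend only on the posterior mean.

**Theorem 3.1.** For two states, piecewise affine indirect utilities, any number of mediators, and $\delta\in(0,1)$, one can compute in time $(|\Gamma|/\delta)^{O(1/\delta)}$ an experiment $\nu$ such that:

- $w_0(\nu)\ge V^\varepsilon-\delta$;
- in some $(\varepsilon-\delta,\varepsilon+\delta)$-equilibrium, the sender selects $\nu$ and all the mediators pass it.

For $\varepsilon\ge\delta$ the equilibrium retains the tie-breaking refinement, with tolerance $\varepsilon-\delta$. For smaller $\varepsilon$ it is an ordinary $(\varepsilon+\delta)$-equilibrium.

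The proof, in Appendix B, rests on two ideas.

The first is that fine information on a line can be rebuilt from coarse information. Cut $\mu$ into $K$ equally likely quantile blocks and reveal only the block. Each belief in an interior block lies between the means of the two neighboring blocks. By mixing block signals, one can therefore reproduce the original beliefs *exactly*, except on an event of probability $2/K$. This preserves all payoffs at once, however discontinuous they are. A refinement of this observation assigns to each experiment one of polynomially many *types*, monotonically in the Blackwell order.

The second idea is to avoid approximating the sets $\mathcal M_i$, which are unstable. We instead compute, for each agent and type, a payoff to which her successors can hold her. We compare this number directly with $W_i$, so errors do not accumulate along the chain.

ABS also ask how many signals the sender needs. The first idea answers an approximate version of their question, if we do not insist on the tie-breaking refinement.

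**Proposition 3.2.** For two states, arbitrary measurable utilities, and any $n\ge1$ and $K\ge3$, there is an $(\varepsilon+3/K)$-equilibrium in which the sender uses $K$ equally likely signals and gets at least $V^\varepsilon-3/K$.

The slack in incentives cannot be made inverse polynomial.

**Theorem 3.3.** For two states, with $n$ part of the input, it is NP-hard to distinguish the following cases, where $N$ and $1/\delta$ are given and polynomially bounded in $|\Gamma|$:

- $V^\varepsilon=1$ for every $\varepsilon>0$;
- the sender gets less than $1/N$ in every $\delta$-equilibrium.

## 4 More Than Two States

The rebuilding argument is specific to the line.

**Example 4.1.** With three states, let $\mu$ be uniform on a circle around the prior, and let an agent get $1$ on the circle and $0$ elsewhere. Every point of the circle is extreme and has mass zero. Hence any garbling of $\mu$ with finitely many signals gives her $0$.

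Beliefs in convex position can thus store independent choices, which mediators can then test.

**Theorem 4.2.** Assume ETH. For every $\beta\in(0,1)$ there is $\delta>0$ such that, for three states and $n$ part of the input, the following cases cannot be distinguished in time $|\Gamma|^{(\log|\Gamma|)^{1-\alpha}}$ for any $\alpha>0$:

- $V^\varepsilon=1$ for every $\varepsilon>0$;
- the sender gets at most $\beta$ in every $\delta$-equilibrium.

An algorithm with the guarantee of Theorem 3.1, run with both parameters equal to $\delta/2$, would distinguish these cases. Larger state spaces are covered by adding null states.

Theorem 4.2 uses many mediators. With two more states, a fixed number suffices.

**Theorem 4.3.** For every fixed $n\ge2$ there are constants $\delta,\kappa>0$ such that, for five states and $n$ mediators, it is $\Sigma_n^p$-hard to distinguish the following cases:

- the sender gets at least $\frac12-\frac\kappa2$ in every $\delta$-equilibrium;
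- she gets less than $\frac12-\kappa$ in every $\delta$-equilibrium.

In particular, it is $\Sigma_n^p$-hard to approximate $V^\varepsilon$ within $\kappa/5$ for any $\varepsilon\in(0,\delta]$.

The reduction runs on the cancellation of incentives discovered by ABS. The sender's experiment encodes the first block of variables of a quantified formula. Mediator $M_1$ gains by garbling it into an experiment that also fixes the second block, but only if $M_2$ leaves the result alone. The same holds for $M_2$ and the third block, and so on. The last mediator destroys inconsistent encodings.

In all three lower bounds, the receiver has finitely many actions, each uniquely optimal on an open set of beliefs.

Two questions remain. Is there an approximation scheme for three or four states when $n$ is fixed? For two states, can the running time be improved to $f(\delta)\,|\Gamma|^{O(1)}$?

## References

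1. S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. *CCC*, 2014.
2. D. Abreu. On the theory of infinitely repeated games with discounting. *Econometrica*, 1988.
3. N. Alon. Explicit expanders of every degree and size. *Combinatorica*, 2021.
4. I. Arieli, Y. Babichenko, F. Sandomirskiy. Bayesian persuasion with mediators. arXiv:2203.04285.
5. M. Beiglböck, N. Juillet. On a problem of optimal transport under marginal martingale constraints. *Annals of Probability*, 2016.
6. M. Castiglioni, A. Celli, N. Gatti. Public Bayesian persuasion: being almost optimal and almost persuasive. arXiv:2002.05156.
7. I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 2007.
8. S. Dughmi, H. Xu. Algorithmic Bayesian persuasion. *STOC*, 2016.
9. M. Gentzkow, E. Kamenica. A Rothschild–Stiglitz approach to Bayesian persuasion. *American Economic Review*, 2016.
10. I. Haviv, O. Regev, A. Ta-Shma. On the hardness of satisfiability with bounded occurrences in the polynomial-time hierarchy. *Theory of Computing* 3:45–60, 2007.
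11. S. Hossain, T. Wang, T. Lin, Y. Chen, D. Parkes, H. Xu. Multi-sender persuasion: a computational perspective. arXiv:2402.04971.
12. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
13. R. Jeroslow. The polynomial hierarchy and a simple model for competitive analysis. *Mathematical Programming*, 1985.
14. E. Kamenica, M. Gentzkow. Bayesian persuasion. *American Economic Review*, 2011.
15. F. Li, P. Norman. Sequential persuasion. *Theoretical Economics*, 2021.
16. E. Lipnowski, L. Mathevet, D. Wei. Attention management. *AER: Insights*, 2020.
17. M. Mahzoon. Hierarchical Bayesian persuasion: importance of vice presidents. arXiv:2204.05304.
18. M. Shaked, J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.
19. I. Tal, A. Vardy. How to construct polar codes. *IEEE Transactions on Information Theory*, 2013.
20. F. Yang, K. H. Yang. Stochastic optimization and coupling. arXiv:2603.11448.
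21. K. Zabarnyi. Designing information in a forest: algorithmic aspects. arXiv:2611.16327.

## A Curves and Trimming

For an experiment $\mu$ on $[0,1]$ with quantile function $q_\mu$, define its *curve*
$$L_\mu(u)=\int_0^u(p-q_\mu(s))\,ds .$$
It is concave and vanishes at $0$ and $1$. We have $\nu\preceq\mu$ if and only if $L_\nu\le L_\mu$ [18, Section 3.A]. Every concave function that vanishes at $0$ and $1$ and lies below $L_{\mu_0}$ is the curve of an experiment. In particular, $\min(L_\mu,L_\nu)$ defines an experiment $\mu\wedge\nu$.

**Lemma A.1 (Trimming).** Let $g$ be an experiment and $\rho$ a measure of mass $1-\theta<1$. Suppose that every measure $\pi\le\rho$, of mass $u$, satisfies
$$-L_g(1-u)\le\int(p-q)\,d\pi\le L_g(u).$$
Add to $\rho$ an atom of mass $\theta$, placed so that the mean is $p$. The resulting distribution $\nu$ is a garbling of $g$.

*Proof.* The added atom occupies a quantile interval on which $L_\nu$ is affine. To the left of this interval, the upper bound gives $L_\nu\le L_g$. To the right, the lower bound applied to the top quantiles gives the same. Concavity of $L_g$ covers the interval itself. ∎

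*Proof of Proposition 3.2.* Take $\mu\in\mathcal M_1$ with $w_0(\mu)\ge V^\varepsilon-1/K$. Let $g$ reveal only the quantile block of $\mu$, and let $\rho$ be $\mu$ without its first and last blocks. Whenever the arguments lie in $(0,1)$,
$$q_\mu(s-1/K)\le q_g(s)\le q_\mu(s+1/K).$$
Hence Lemma A.1 gives $\nu\preceq g$ with all payoffs within $2/K$ of those of $\mu$.

Let the sender select $g$, let the first $n-1$ mediators pass, and let $M_n$ garble $g$ into $\nu$. After any deviation, play an $(\varepsilon,\varepsilon)$-equilibrium. By Lemma 2.2, a deviating sender gets at most $V^\varepsilon$, and a deviating mediator gets at most $W_i(g)\le W_i(\mu)\le w_i(\mu)+\varepsilon$. ∎

## B Proof of Theorem 3.1

We first solve any instance that has a small summary of the following kind, and then construct one for two states. Distances between payoff vectors are in the maximum norm.

**Definition B.1.** An *$\eta$-sketch* consists of a finite partially ordered set $T$ of *types*, a map $\tau$ from experiments onto $T$, and polytopes $Z(\sigma)\subset[0,1]^{n+1}$ for $\sigma\in T$, such that:

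- **(S1)** $\tau$ is monotone, and every $\sigma\le\tau(\mu)$ is the type of some garbling of $\mu$;
- **(S2)** $w(\mu)$ is within $\eta$ of some point of $Z(\tau(\mu))$;
- **(S3)** every point of $Z(\tau(\mu))$ is within $\eta$ of $w(\nu)$ for some $\nu\preceq\mu$.

Decreasing $\delta$ if necessary, assume that $1/\delta$ is an integer, and put $\eta=\delta/7$.

### B.1 The algorithm

We compute monotone functions $t_i:T\to\eta\mathbb Z$ for $i=n,n-1,\dots,0$. Call a vector $z\in\mathbb R^{n+1}$ *acceptable to $k$ at $\sigma$* if
$$z_k\ge t_k(\sigma)-\varepsilon-4\eta .$$
Define the *targets* of agent $k$ by
$$A_k(\sigma)=\bigcup_{\sigma'\le\sigma}\{z\in Z(\sigma'):\ z\text{ is acceptable to every }j>k\text{ at }\sigma'\}.$$

Suppose $t_{i+1},\dots,t_n$ are known. Fix a type $\sigma$ and a number $\beta$, and let $R_i=\{z:z_i\le\beta\}$. For $k=i+1,\dots,n$, let $\theta_k$ be the largest multiple of $\eta$ such that
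$$z_k\ge\theta_k\ge t_k(\sigma)-5\eta\quad\text{for some }z\in A_k(\sigma)\cap R_{k-1},$$
with $\theta_k=-\infty$ if there is none. Put
$$R_k=\{z\in R_{k-1}:z\text{ is acceptable to }k\text{ at }\sigma\}\ \cup\ \{z:z_k\le\theta_k-\varepsilon+4\eta\}.$$
The first set contains continuations that $M_k$ can tolerate. The second contains those that she can profitably replace by a target in $R_{k-1}$.

Call $\beta$ *enforceable at $(i,\sigma)$* if $Z(\sigma)\subset R_n$. Let $\beta_i(\sigma)$ be the least enforceable non-negative multiple of $\eta$, and set
$$t_i(\sigma)=\max_{\sigma'\le\sigma}\beta_i(\sigma').$$

By induction on $k$, both $R_k$ and its complement are unions of at most $k-i+1$ sets, each defined by at most $n+1$ weak or strict linear inequalities. The next lemma shows that only $\beta\le1+2\eta$ need be tried. The computation therefore takes $\mathrm{poly}(n,|T|,1/\eta)$ linear programs over the polytopes $Z(\sigma)$.

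**Lemma B.2.** For every $i$ and $\mu$, the number $t_i(\tau(\mu))$ is well defined and at most $W_i(\mu)+2\eta$.

*Proof.* Use downward induction on $i$. By (S1) and the monotonicity of $W_i$, it suffices to show that every $\beta\ge W_i(\mu)+\eta$ is enforceable at $(i,\sigma)$, where $\sigma=\tau(\mu)$.

Let $B_k$ be the set of vectors within $\eta$ of $w(\nu)$ for some $\nu\in\mathcal M_{k+1}$ with $\nu\preceq\mu$. We show that $B_k\subset R_k$ for $k=i,\dots,n$. This suffices, since $Z(\sigma)\subset B_n$ by (S3). The case $k=i$ follows from the choice of $\beta$.

Let $k>i$ and suppose $B_{k-1}\subset R_{k-1}$. Take $\alpha$ from Lemma 2.2(ii), and take $z'\in Z(\tau(\alpha))$ within $\eta$ of $w(\alpha)$. For $j>k$ we have $\alpha\in\mathcal M_j$, so
$$z'_j\ge W_j(\alpha)-\varepsilon-\eta\ge t_j(\tau(\alpha))-\varepsilon-3\eta .\tag{1}$$
Thus $z'\in A_k(\sigma)$. Also $z'\in B_{k-1}\subset R_{k-1}$ and $z'_k\ge W_k(\mu)-2\eta$. Since $W_k(\mu)-3\eta\ge t_k(\sigma)-5\eta$, we obtain
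$$\theta_k\ge W_k(\mu)-3\eta .$$

Now let $z\in B_k$, with witness $\nu$.

- If $w_k(\nu)\ge W_k(\mu)-\varepsilon$, then $\nu\in\mathcal M_k$, so $z\in B_{k-1}\subset R_{k-1}$. Moreover, $z_k\ge t_k(\sigma)-\varepsilon-3\eta$, so $z$ is acceptable.
- Otherwise, $z_k<W_k(\mu)-\varepsilon+\eta\le\theta_k-\varepsilon+4\eta$.

In both cases $z\in R_k$. ∎

An *equilibrium at $(k,\mu)$* will mean an $(\varepsilon-\delta,\varepsilon+\delta)$-equilibrium of a subgame in which agent $k$ receives $\mu$. For $k=n+1$ the subgame is trivial and its outcome is $\mu$. An equilibrium *realizes* $z$ if its payoff vector is within $\eta$ of $z$.

**Lemma B.3.** For every $i$ and $\mu$:

(a) if $z\in A_i(\tau(\mu))$, then for some $\nu\preceq\mu$ there is an equilibrium at $(i+1,\nu)$ that realizes $z$ and in which everyone passes on the equilibrium path;

(b) some equilibrium at $(i+1,\mu)$ gives agent $i$ at most $t_i(\tau(\mu))+\eta$.

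*Proof.* Use downward induction on $i$. Consider a mediator $k>i$ holding an experiment $\mu'$. By (b) and monotonicity, each of her garblings can be followed by an equilibrium that gives her at most $t_k(\tau(\mu'))+\eta$. We use these punishments after all garblings that we do not explicitly prescribe. This gives the following rule.

*Passing rule.* If an equilibrium at $(k+1,\mu')$ realizes a vector acceptable to $k$ at $\tau(\mu')$, then prefixing it with a pass gives an equilibrium at $(k,\mu')$. Indeed, passing yields at least $t_k(\tau(\mu'))-\varepsilon-5\eta$, so it is an $(\varepsilon+6\eta)$-best reply.

(a) Let $\sigma'$ be the type witnessing $z\in A_i(\tau(\mu))$. By (S1) and (S3), there is $\nu\preceq\mu$ with $\tau(\nu)\le\sigma'$ and $w(\nu)$ within $\eta$ of $z$. Since each $t_j$ is monotone, $z$ is acceptable to every $j>i$ at $\tau(\nu)$. Apply the passing rule for $j=n,\dots,i+1$.

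(b) Let $\sigma=\tau(\mu)$ and $\beta=\beta_i(\sigma)$. By (S2) and enforceability, the trivial equilibrium at $(n+1,\mu)$ realizes a point of $R_n$. We show, for $k>i$, that if an equilibrium at $(k+1,\mu)$ realizes some $z\in R_k$, then an equilibrium at $(k,\mu)$ realizes a point of $R_{k-1}$. Iterating reaches $R_i$ and proves (b).

If $z$ lies in the first part of $R_k$, use the passing rule. Otherwise, passing yields at most $\theta_k-\varepsilon+5\eta$. Let $z'\in A_k(\sigma)\cap R_{k-1}$ witness $\theta_k$, and let $M_k$ garble into the experiment that (a) provides for $z'$. She gets at least
$$\theta_k-\eta\ge t_k(\sigma)-6\eta .$$
No other garbling is better by more than $7\eta=\delta$. The prescribed garbling beats passing by at least $\varepsilon-6\eta>\varepsilon-\delta$. Hence it is an $(\varepsilon+\delta)$-best reply, and passing is not an $(\varepsilon-\delta)$-best reply. ∎

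### B.2 A sketch for two states

**Lemma B.4.** Every two-state instance has an $\eta$-sketch that can be computed in time $(|\Gamma|/\eta)^{O(1/\eta)}$. Within the same time, one can compute an experiment of each type, and the garbling in (S3) for that experiment and a given rational point.

*Proof.* Assume $0<p<1$, and put $K=7/\eta$.

**Cells and grids.** Take $0$, $1$, $p$, and all breakpoints of the utilities, and cut each interval between consecutive points into $K$ equal parts. Let $P$ be the resulting finite set. A *cell* is a point of $P$ or an open interval between consecutive points of $P$. On a cell $C$, the utility $v_i$ agrees with an affine function $v_{i,C}$ that varies by at most $1/K$ on the closure $\bar C$.

Let $\Delta$ be the distance from $p$ to the nearest other point of $P$, and let $d=\Delta/K^2$. Define
$$P'=P\cup\big(\{p\pm2^jld:\ j\ge0,\ 0\le l\le2K\}\cap[0,1]\big),$$
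$$Y=\big\{\,|l(p-a)+l'(p-b)|/K:\ a,b\in P',\ 0\le l,l'\le K\big\},$$
where $j,l,l'$ are integers. Both sets have size polynomial in $|\Gamma|$ and $K$.

**Types.** A belief $x$ is *reachable* from $\mu$ if some garbling of $\mu$ has an atom at $x$. For $x<p$, this holds exactly when $L_\mu(u)\ge u(p-x)$ for all small $u>0$. The condition for $x>p$ is symmetric. Reachable beliefs form an interval containing $p$.

Let $J(\mu)$ be the set of cells containing a reachable belief. It includes every cell that has positive probability under some garbling of $\mu$. Define
$$\tau(\mu)=(y_1,\dots,y_{K-1},J(\mu)),\qquad y_k=\max\{y\in Y:y\le L_\mu(k/K)\}.$$
Order types coordinatewise and by inclusion. The map $\tau$ is monotone, and $\tau(\mu\wedge\mu')$ is the coordinatewise minimum of $\tau(\mu)$ and $\tau(\mu')$. This proves (S1).

For a type $\sigma=(y,J)$, let $g_\sigma$ be the experiment whose curve is the least concave majorant of $(0,0)$, $(1,0)$, and the points $(k/K,y_k)$. It has at most $K$ atoms and is a garbling of every experiment of type $\sigma$.

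**Polytopes.** Consider garblings of $g_\sigma$ whose signals are labeled by cells $C\in J$, such that the belief after signal $C$ lies in $\bar C$. Evaluate signal $C$ using $v_{i,C}$, and let $Z(\sigma)$ be the set of resulting payoff vectors. Both the constraints and the payoffs are linear in the joint probabilities of atoms and labels. Thus $Z(\sigma)$ is a polytope with a short description.

**Proof of (S3).** Let $\tau(\mu)=\sigma$. With probability $1-\eta$, use the labeled garbling that gives $z\in Z(\sigma)$. With probability $\eta$, use a garbling of $\mu$ that has an atom in every cell of $J$, and label its signals by their cells. Such a garbling is obtained by mixing binary ones. Merge signals with equal labels. The belief after label $C$ now lies in $C$ itself, and payoffs have changed by at most $\eta$.

**Proof of (S2).** Let $q$ have law $\mu$, and let $g=g_{\tau(\mu)}$. We first move $q$ to the grid $P'$ and then trim.

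*Step 1.* We construct a $P'$-valued variable $\hat q$ with mean $p$ that lies between $q$ and $p$. With probability at least $1-2/K$, it will lie in the closure of the cell of $q$.

Put $A=\mathbb E(q-p)^+=\mathbb E(p-q)^+$. If $A<Kd$, then $\Pr(|q-p|\ge\Delta)<2/K$, and we take $\hat q=p$.

Otherwise, round $q$ toward $p$ to the first point of $P'$. This keeps it in the closure of its cell and moves it by at most $|q-p|/K+d$. Both one-sided moments of the rounded variable lie in $[(1-2/K)A,A]$. We equalize them by resetting to $p$ a fraction at most $2/K$ of the side with the larger moment.

In both cases the law $\hat\mu$ of $\hat q$ is a garbling of $\mu$. Indeed, moving toward $p$ lowers $(x-q)^+$ for $x\le p$ and lowers $(q-x)^+$ for $x\ge p$.

*Step 2.* Let $\rho$ be $\hat\mu$ without its lowest and highest $2/K$ of mass. We verify the hypothesis of Lemma A.1 for $\rho$ and $g$. Let $\pi\le\rho$ have mass $u\in((k-1)/K,k/K]$. Write
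$$a=q_{\hat\mu}(1/K),\qquad b=q_{\hat\mu}(k/K),\qquad S=K\int_{1/K}^{k/K}q_{\hat\mu}.$$
The average of $q_{\hat\mu}$ over $[0,k/K]$ is at most $(a+S)/k$. The mean of $\pi$ is at least the average of $q_{\hat\mu}$ over $[2/K,2/K+u]$. This is at least its average over $[1/K,(k+1)/K]$, which is at least $(S+b)/k$.

The interval $[(a+S)/k,(S+b)/k]$ lies in $[a,b]$ and has length $(b-a)/k$. It therefore contains a point $x=(la+(k-l)b)/k$ with integer $0\le l\le k$. Hence
$$L_\mu(k/K)\ge L_{\hat\mu}(k/K)\ge\tfrac kK(p-x).$$
The right side is either negative or an element of $Y$, so it is also a lower bound on $y_k$. By concavity,
$$L_g(u)\ge u(p-x)\ge\int(p-q)\,d\pi .$$
The other inequality is symmetric. So $\rho$ extends to a garbling of $g$.

*Step 3.* Except with probability $6/K$, a signal of this garbling is a value of $\hat q$ that lies in the closure of the cell of $q$. Label it by that cell, and label the remaining signals by their own cells. All labels belong to $J(\mu)$. Merging equal labels gives a point of $Z(\tau(\mu))$ within $6/K+1/K=\eta$ of $w(\mu)$.

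**Listing the types.** There are at most $|Y|^{K-1}(2|P|)^2$ candidates $(y,J)$. Given one, choose $x^-$ and $x^+$ in the leftmost and rightmost cells of $J$. Form the least concave majorant of the points defining $g_\sigma$ together with
$$(\lambda,\lambda(p-x^-))\quad\text{and}\quad(1-\lambda,\lambda(x^+-p)),$$
and take its minimum with $L_{\mu_0}$.

If the candidate is a type, this curve has that type for small $\lambda>0$. The two new points raise the majorant by at most $\lambda$, so they do not change $y$, and they make exactly the cells of $J$ reachable. A $\lambda$ of polynomial bit length suffices. We list $T$ by computing the type of each such curve. ∎

*Proof of Theorem 3.1.* Compute the sketch and the functions $t_i$, and maximize $z_0$ over $A_0(\tau(\mu_0))$. By (S2) and inequality (1), applied to $\alpha\in\mathcal M_1$, the maximum is at least $V^\varepsilon-\eta$.

Lemma B.3(a) gives an experiment $\nu$ that all the mediators pass, with $w_0(\nu)\ge V^\varepsilon-2\eta$. It is computable by Lemma B.4. By Lemmas B.2 and B.3(b), every other choice of the sender can be followed by an equilibrium giving her at most $V^\varepsilon+3\eta$. Thus selecting $\nu$ is a $\delta$-best reply. ∎

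## C Proof of Theorem 3.3

We begin with conventions common to the three reductions.

Utilities will be specified on disjoint closed polytopes with non-empty interior, called *boxes*. Such utilities come from an ordinary receiver. Let $\ell_1,\dots,\ell_r$ be affine functions defining all the facets and breakpoints. In fixed dimension, $\sum_k|\ell_k|$ is the maximum of polynomially many affine functions, one for each region of the hyperplane arrangement. Take these as the payoffs of the receiver's actions, and give priority to actions whose regions lie in boxes.

We allow mediators' utilities in any constant range, since rescaling them changes $\delta$ only by a constant factor.

In a $\delta$-equilibrium, every mediator gets at least $v_i(p)-\delta$, because she can reveal nothing. If $o$ is the outcome of a subgame in which $M_i$ has yet to move, then $M_i$ could have sent any garbling of $o$. In particular, $M_n$ cannot gain more than $\delta$ by *pooling* parts of $o$, that is, by merging equal masses from two sets into one signal.

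**Construction.** Take a 3-CNF formula with $N$ variables. Put $h=1/(800N)$, $c_j=\frac12+\frac{2j-1}{4N}$, and $p=3/8$. For an assignment $\xi\in\{-1,1\}^N$, let
$$\mu_\xi=\tfrac12\delta_0+\tfrac1{8N}\sum_j\big(2\delta_{c_j+10h\xi_j}+\delta_{c_j-100h-10h\xi_j}+\delta_{c_j+100h-10h\xi_j}\big).$$
Its mean is $p$, and its second moment $\theta>1/4$ does not depend on $\xi$. Let $\varphi$ interpolate $q^2$ linearly on $h\mathbb Z$, so that $q^2\le\varphi(q)\le q^2+h^2/4$.

The boxes are $C=[0.37,0.38]$, the *literal* intervals of radius $2h$ around $c_j\pm10h$, and the *collision* intervals of radius $2h$ around $c_j$. Utilities are as follows.

- The sender gets $0$ on $C$ and $1$ elsewhere.
- $M_n$ gets $\varphi$, plus $150h^2$ on collision intervals, minus $4$ on $C$.
- $M_{n-1}$ gets $\theta$ on $C$ and $\varphi$ elsewhere.
- Each clause has its own mediator. She gets $h^2$ on the intervals of her literals, $h^2/(4N)$ on $C$, and $0$ elsewhere.

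**Satisfiable case.** Let $\xi$ satisfy the formula, and fix $\varepsilon>0$. We show that $\mu_\xi\in\mathcal M_1$, which gives $V^\varepsilon=1$.

Each collision interval lies between consecutive atoms of $\mu_\xi$, at distances at least $8h$ and $108h$ from them. So the convex function that interpolates $\varphi$ linearly between these atoms dominates $v_n$ on their convex hull. Hence $\mu_\xi\in\mathcal M_n$.

Let $\nu\preceq\mu_\xi$ belong to $\mathcal M_n$, and write $c=\nu(C)$ and $t=\nu([\frac12,1])$. Pooling mass $\min(c,t)$ from each of these two sets gives a belief outside $C$ and gains $M_n$ at least $\min(c,t)$. Thus $\min(c,t)\le\varepsilon$. Also $w_{n-1}(\nu)\le\theta+c$ by convexity of $\varphi$, and $w_{n-1}(\nu)\le\theta+t$ since $\varphi<\theta$ on $[0,\frac12]$. Hence $\mu_\xi\in\mathcal M_{n-1}$.

Now suppose that $\nu\in\mathcal M_{n-1}$, and consider a clause mediator. She gets at least $h^2/(4N)$ from $\mu_\xi$. If $t\le\varepsilon$, she gains at most $\varepsilon$ from $\nu$.

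If $c\le\varepsilon$, then $w_{n-1}(\nu)\ge v_{n-1}(p)-\varepsilon$ gives $\int\varphi\,d\nu\ge\theta-2\varepsilon$. Couple $X\sim\mu_\xi$ and $X'\sim\nu$ so that $\mathbb E[X\mid X']=X'$. With $\varphi'$ a subgradient, the non-negative variable
$$\varphi(X)-\varphi(X')-\varphi'(X')(X-X')$$
has expectation at most $2\varepsilon$. It is at least $2h^2$ when $|X-X'|>2h$, so this event has probability at most $\varepsilon/h^2$. Outside this event her utility is unchanged. Again she gains at most $\varepsilon$.

**Unsatisfiable case.** Put $\delta=h^2/(8N^2)$, and suppose that a $\delta$-equilibrium outcome has $1-o(C)\ge1/N$. Each clause mediator gets at least $h^2/(4N)-\delta$, so her literals carry mass at least $1/(8N^2)$. Every clause therefore has a literal of mass at least $1/(24N^2)$.

As the formula is unsatisfiable, two such literals are complementary. Pooling them lands in a collision interval and gains $M_n$ at least $150h^2-(12h)^2-h^2/4>5h^2$ per unit of mass. Her total gain is at least $10h^2/(24N^2)>\delta$, a contradiction. ∎

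## D Proof of Theorem 4.2

We use the following consequence of sparsification [12] and the quasi-linear PCP theorem [7]. Under ETH, there is $\gamma>0$ such that satisfiable 3-CNF formulas with $k$ clauses cannot be distinguished, in time $2^{k^{1-\alpha}}$ for any $\alpha>0$, from formulas in which every assignment violates a $\gamma$ fraction of the clauses. By repeating clauses and reducing $\gamma$, we may take $k=N^2$.

**Construction.** Split the clauses into blocks $j=0,\dots,N-1$ of size $N$. A *label* of a block is an assignment to its variables that satisfies its clauses. We may assume that every block has a label.

Choose affine coordinates $(x,y)$ in which the prior is the origin and the simplex contains $[-3,3]^2$. Consider the affine functions
$$\ell_j(x,y)=y+x^2-2-(x-j/N)^2 .$$
Represent the labels of block $j$ by distinct points on the line $\ell_j=0$ with $|x-j/N|<1/(4N)$. At these points $y\ge1$, and $\ell_{j'}<0$ for $j'\ne j$. Choose them so that none is the midpoint of two others, using offsets with ternary digits $0$ and $1$.

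Attach a tiny box to each label point, containing that point and lying in $\{\ell_j\ge0\}$. Within a block, use translates of one triangle. Attach another translate, a *collision* box, to each midpoint of two labels of the block. Finally, let $C=[-0.1,0.1]^2$.

A *test* is a family of $r\ge1$ disjoint ordered pairs $(j,j')$ of blocks, each pair with a variable common to its two blocks. Utilities are as follows.

- The sender gets $0$ on $C$ and $1$ elsewhere.
- $M_n$ gets $0$ on $C$, $1$ on collision boxes, and $1/2$ elsewhere.
- Each test has its own mediator. For each of its pairs $(j,j')$, she gets $1/2$ on the labels of $j$ that make the variable true and on the labels of $j'$ that make it false. She gets $\theta=r/(4N)$ on $C$ and $0$ elsewhere.

The instance has size $2^{O(N\log N)}$. It therefore suffices to establish the two cases of the theorem.

**Satisfiable case.** Let $\mu$ put mass $1/(2N)$ on each of the $N$ labels given by a satisfying assignment, and mass $1/2$ on the negative of their average. On the support of $\mu$ we have $\ell_j\le0$, with equality only at the chosen label of block $j$. So a garbling of $\mu$ has no mass on collision boxes or other labels, and has mass at most $1/(2N)$ on each chosen label. In particular, $\mu\in\mathcal M_n$. Each test mediator gets exactly her $\theta$ from $\mu$.

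Let $\nu\preceq\mu$ belong to $\mathcal M_n$, with mass $c$ on $C$ and mass $t$ on labels. Pooling the two gains $M_n$ at least $\min(c,t)/2$, so $\min(c,t)\le2\varepsilon$. A test mediator gets at most $\min(\theta+c\theta,\ \theta+t/2)\le\theta+\varepsilon$ from $\nu$. Hence $\mu\in\mathcal M_1$ and $V^\varepsilon=1$.

**Gap case.** Let $o$ be the outcome of a $\delta$-equilibrium. In each block, order the label boxes by decreasing mass, and call the first label *leading*. Mediator $M_n$ can pool the first box with the second, the third with the fourth, and so on. The pooled mass is at least the mass of the non-leading labels, and she gains $1/2$ per unit. So non-leading labels carry total mass at most $2\delta$.

Take a maximal family of disjoint pairs of blocks whose leading labels disagree. The remaining leading labels are consistent and satisfy their blocks, so the family has $r\ge\gamma N/2$ pairs. Orient the pairs to obtain a test that pays nothing on leading labels. Its mediator has $\theta\ge\gamma/8$, and
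$$\theta-\delta\le\theta\,o(C)+\delta .$$
The sender therefore gets $1-o(C)\le16\delta/\gamma$. Take $\delta=\beta\gamma/16$. ∎

## E Proof of Theorem 4.3

We use the theorem of Haviv, Regev, and Ta-Shma [10]. Fix $n\ge2$. Consider quantified 3-CNF formulas with $n$ alternating blocks, the last one existential, in which each variable occurs a bounded number of times. It is hard to distinguish formulas where the existential player can satisfy all the clauses from those where the universal player can force a fixed positive fraction to fail. Deciding whether the *first* player wins this gap game is $\Sigma_n^p$-hard.

Constants in $O(\cdot)$ depend only on $n$. We discard variables that do not occur.

### E.1 A game on graphs

Create a *site* for each literal and for each occurrence of a literal in a clause, and let $\mathcal V$ be the set of sites. The two literals of a variable form a *group*, whose level is the index of its block. The occurrences in a clause form a group of level $n$.

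For $\ell\le n$, let the graph $G_\ell$ join any two sites in a common group of level at most $\ell$. In $G_n$, also join each occurrence of a literal to the opposite literal. Let $N_\ell$ be the number of groups of level at most $\ell$ plus the number of sites in the other groups. Write $N=N_1$, and note that $N/3\le N_\ell\le N$.

A *position of level $\ell$* is an independent set of $G_\ell$ of size $N_\ell$. For $\ell<n$, it corresponds to an assignment of the first $\ell$ blocks. For $\ell=n$, it corresponds to a satisfying assignment with a true literal selected in each clause.

Classify positions, from the viewpoint of the player who has just moved, as follows.

- Every position of level $n$ is *winning*.
- A position of level $n-1$ is *winning* if all its $G_n$-independent subsets have size at most $N_n-\gamma N$.
- A position of level $\ell<n$ is *losing* if it contains a winning position of level $\ell+1$.
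- A position of level $\ell<n-1$ is *winning* if all the positions of level $\ell+1$ that it contains are losing.

By bounded occurrence, an independent set of $G_n$ that misses $u$ groups gives an assignment violating $O(u)$ clauses. So, for a suitable constant $\gamma>0$, some position of level $1$ is winning if the first player wins. Otherwise, all positions of level $1$ are losing.

We also need to make the sender spread her probability evenly. Call the $N$ components of $G_1$ *units*. Adding a dummy variable to the first block, assume that $N$ is even. Take an explicit constant-degree expander on the units [3], split its edges into matchings, and complete them to perfect matchings $H_1,\dots,H_D$, where $D$ is constant. Edge expansion gives, for every real vector $x$ with average $\bar x$,
$$\sum_U|x_U-\bar x|=O\Big(\sum_{t}\sum_{UU'\in H_t}|x_U-x_{U'}|\Big).\tag{2}$$
Let $G_{n+t}$ consist of $N/2$ disjoint cliques, one on the union of each pair of units matched by $H_t$. We call $a=1,\dots,Q$, where $Q=n+D$, the *modes*. Modes $a>n$ are *alarm* modes. Every $G_a$ has bounded degree.

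Fix constants
$$\delta\ll\kappa_0\ll\lambda_1\ll\kappa_1\ll\lambda_2\ll\dots\ll\lambda_{n-1}\ll\kappa_{n-1}\ll\lambda_n=\gamma,$$
each sufficiently small relative to the next. The constants in $O(\cdot)$ will not depend on them.

### E.2 Beliefs and utilities

Identify the simplex of beliefs with
$$\{x\in\mathbb R^4:\ x_1,x_2,x_3\ge-1,\ \ x_4\le2,\ \ x_1+x_2+x_3-x_4\le4\},$$
and let the prior be $p=(0,0,0,1)$. Number the sites $1,\dots,|\mathcal V|$, and put $r=\delta/|\mathcal V|$ and $t_j=jr$. Define
$$z_j=(t_j,t_j^2,t_j^3,t_j^4),\qquad s_a=s(1-3^{-a}),\qquad y_{j,a}=(1-s_a)z_j+s_ap,$$
where $s\ll r^6$ is inverse polynomial.

The pairs $(j,a)$ are *tokens*. Tokens $(j,a)$ and $(k,b)$ *conflict* if $a\ne b$, or if $a=b$ and $jk\in G_a$. The boxes are cubes of inverse polynomial radius $\rho\ll s$. There is a *token cube* centered at each $y_{j,a}$ and a *collision cube* centered at the midpoint of each conflicting pair.

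These centers are distinct. The first two coordinates determine the sites. For distinct sites, affine independence of $z_j,z_k,p$ determines the modes. For a single site, $3^{-a}+3^{-b}$ determines them. So the cubes are disjoint for small $\rho$.

Put $h_a=Q+1-a$. All utilities vanish outside the cubes, and only $M_n$ values collision cubes.

- The sender gets $1$ on tokens of mode $1$ and $0$ on other tokens.
- $M_n$ gets $h_a$ on tokens of mode $a$, and $(h_a+h_b)/2+1/4$ on collisions of modes $a$ and $b$.
- For $\ell<n$, mediator $M_\ell$ gets the following on tokens of mode $a$, except that $M_1$ gets $2(1-\kappa_0)$ on alarm modes:

| Mode | $a<\ell$ | $a=\ell$ | $a=\ell+1$ | $a>\ell+1$ |
|---|---|---|---|---|
| Utility | $4+h_a$ | $1$ | $(1+\kappa_\ell)N_\ell/N_{\ell+1}\le4$ | $h_a/(2Q)\le\frac12$ |

Let $m_a(\nu)\in\mathbb R_+^{\mathcal V}$ list the masses that $\nu$ puts on the token cubes of mode $a$. Write $|\cdot|$ for the $\ell_1$ norm, and let $u_I=\mathbf 1_I/(2N)$. Since $x_4\le\delta$ on the cubes and $x_4\le2$ everywhere, the cubes have total mass at most $1/2+\delta$ in any experiment.

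An experiment is *clean of form $(a,m)$* if the support of $m$ is independent in $G_a$, it has one atom of mass $m_j$ in each cube $(j,a)$, and it has a single further atom. That atom necessarily has $x_4\ge1$.

**Lemma E.1.**

(a) If $a<b$, $m\le m_a(\nu)$, and the support of $m$ is independent in $G_b$, then $\nu$ has a clean garbling of form $(b,(1-\delta)m)$.

(b) A garbling of a clean experiment of form $(a,m)$ has no mass on cubes involving a mode below $a$. Charge each token cube's mass to its site, and half of each collision cube's mass to the site of each of its two tokens. Then site $j$ is charged at most $m_j+\delta/|\mathcal V|$.

*Proof.* (a) Merge a $\delta$ share of $\nu$ into the belief $p$. Mixing with $p$, with weight $(s_b-s_a)/(1-s_a)\le s$, maps cube $(j,a)$ into cube $(j,b)$. Use this to create the required atoms, and merge everything else.

(b) Consider a cube centered at $(y_{j,b}+y_{k,c})/2$, where token cubes correspond to $(j,b)=(k,c)$. Expand $(t-t_j)^2(t-t_k)^2$, replace $t^i$ by $x_i$, and normalize to get an affine function $f$ with $f(p)=1$. It is $2$-Lipschitz in the maximum norm, vanishes at $z_j$ and $z_k$, and is at least $r^4/2$ at every other $z_i$. Its coefficient on $x_4$ is close to $1$ and its other coefficients are $O(\delta)$. Hence $f\ge1/2$ at the further atom.

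On the support of the clean experiment, $f\ge s_a-2\rho>0$. On the cube, $f\le(s_b+s_c)/2+2\rho$. If $\min(b,c)<a$, then $(s_b+s_c)/2\le s_a-s3^{-a}/2$, so the cube has no mass.

Now condition on a signal whose belief lies in the cube. Since $f\le2s$ there, the signal comes from an atom other than those of $j$ and $k$ with probability $O(s/r^4)$. If $j\ne k$, the first coordinate then shows that it comes from each of these two atoms with probability $1/2+O(s/r^5)$. Summing over signals bounds the charge to $j$ by $m_j+O(s/r^5)\le m_j+\delta/|\mathcal V|$. ∎

### E.3 Equilibrium play

Fix any $\delta$-equilibrium. Write $o\approx(a,m)$ if $|m_a(o)-m|=O(\delta)$ and all other cubes together have mass $O(\delta)$.

**Lemma E.2.** Let $o$ be the outcome of a subgame in which $M_n$ has yet to move. There are a mode $a$ and a vector $m'\le m_a(o)$, with support independent in $G_a$, such that the total token mass of $o$ is $|m'|+O(\delta)$.

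*Proof.* Pooling conflicting tokens gains $M_n$ a quarter per unit of mass. So all modes but one have mass at most $2\delta$ each. The graph of the remaining mode is a union of $O(1)$ matchings. In each matching, the lighter endpoints have total mass at most $2\delta$. Delete them. ∎

**Lemma E.3.** Suppose $M_i$ receives a clean experiment of form $(a,m)$, where $i=n$, or $a<i$, or $a>n$ and $i\ge2$. Then the outcome satisfies $o\approx(a,m)$.

*Proof.* Use downward induction on $i$. Let $v$ be her utility for mode $a$. Passing secures $v|m|-O(\delta)$.

By Lemma E.1(b), the cubes have total mass at most $|m|+\delta$ and involve no mode below $a$. Collisions between two tokens of mode $a$ have mass at most $2\delta$, because one of their sites lies outside the support of $m$. Every other available cube, apart from the tokens of mode $a$, is worth at most $v-1/(2Q)$ to her, and $v\ge1/(2Q)$. Hence $|m_a(o)|\ge|m|-O(\delta)$. The bound on charges completes the proof. ∎

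**Lemma E.4.** The following statements hold.

- $(\mathrm W_\ell)$, for $1\le\ell\le n$. Let $I$ be a winning position of level $\ell$, and let $m$ be supported on $I$ with $|m-u_I|\le\lambda_\ell$. For $\ell=1$, require $m=u_I$. If $M_\ell$ receives a clean experiment of form $(\ell,m)$, then $o\approx(\ell,m)$.
- $(\mathrm L_\ell)$, for $1\le\ell<n$. Let $I$ be a losing position of level $\ell$. No outcome $o$ of a subgame in which $M_\ell$ has yet to move satisfies $|m_\ell(o)-u_I|\le\lambda_\ell$.

*Proof.* Statement $(\mathrm W_n)$ follows from Lemma E.3. Let $\ell<n$, and assume the statements for level $\ell+1$.

*Proof of $(\mathrm L_\ell)$.* Suppose that such an outcome exists. By Lemma E.2, the other modes have mass $O(\delta)$, so $M_\ell$ gets $N_\ell/(2N)+O(\lambda_\ell)$. Take a winning position $I'\subset I$ of level $\ell+1$. By Lemma E.1(a), she could send a clean experiment of mode $\ell+1$, supported on $I'$, whose mass vector is within $\lambda_\ell+\delta$ of $u_{I'}$. By $(\mathrm W_{\ell+1})$, she would get
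$$(1+\kappa_\ell)N_\ell/(2N)-O(\lambda_\ell).$$
This is better by more than $\delta$, a contradiction.

*Proof of $(\mathrm W_\ell)$.* By Lemma E.3, passing secures $|m|-O(\delta)$ for $M_\ell$. Take $(a,m')$ from Lemma E.2. Her payoff is $|m'|$ times her utility for mode $a$, up to $O(\delta)$. By Lemma E.1(b), we have $a\ge\ell$ and $m'_j\le m_j+\delta/|\mathcal V|$ for all $j$. If $a=\ell$, these facts give $o\approx(\ell,m)$. We exclude the other modes.

- If $\ell=1$ and $a$ is an alarm mode, the support of $m'$ has at most $N/2$ sites. Thus $|m'|\le1/4+\delta$, and she gets at most $(1-\kappa_0)/2+O(\delta)$. Passing secures $1/2-O(\delta)$.
- For any other $a>\ell+1$, she gets at most $|m|/2+O(\delta)$, which is also too little.
- If $a=\ell+1$, her guarantee forces $|m'|\ge N_{\ell+1}/(2N)-O(\kappa_\ell)$. Let $I''=I\cap\operatorname{supp}m'$. It is independent in $G_{\ell+1}$, and $|(m'-u_{I''})^+|\le\lambda_\ell+\delta$. Hence $I''$ has at least $N_{\ell+1}-O(\kappa_\ell)N$ sites.

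In the last case, if $\ell=n-1$, this contradicts the assumption that $I$ is winning. If $\ell<n-1$, extend $I''$ to a position $I'\subset I$ of level $\ell+1$. This is possible because $G_{\ell+1}$ is a disjoint union of cliques, each of which meets $I$. The position $I'$ is losing, and
$$|m_{\ell+1}(o)-u_{I'}|=O(\kappa_\ell)\le\lambda_{\ell+1}.$$
This contradicts $(\mathrm L_{\ell+1})$. ∎

*Proof of Theorem 4.3.* Suppose that some position $I$ of level $1$ is winning. The sender can put mass $1/(2N)$ on each $y_{j,1}$ with $j\in I$, and the remaining half on the point that restores the mean $p$. That point lies in the simplex. By $(\mathrm W_1)$, her equilibrium payoff is at least $1/2-O(\delta)\ge1/2-\kappa_0/2$.

Suppose instead that all positions of level $1$ are losing, and that the equilibrium outcome has $|m_1(o)|\ge1/2-\kappa_0$. Lemma E.2 gives $m'\le m_1(o)$ that puts mass $x_U$ on a single site of each unit $U$. Mediator $M_1$ gets $|m'|+O(\delta)$.

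For each $t$, she could keep the heavier unit of each pair of $H_t$ and move it to mode $n+t$. By Lemmas E.1(a) and E.3, this would give her
$$(1-\kappa_0)\Big(|m'|+\sum_{UU'\in H_t}|x_U-x_{U'}|\Big)-O(\delta).$$
So each of these sums is $O(\kappa_0)$. Since $|m'|=1/2+O(\kappa_0)$, inequality (2) shows that $m_1(o)$ is within $O(\kappa_0)\le\lambda_1$ of $u_I$ for some position $I$ of level $1$. This contradicts $(\mathrm L_1)$. The theorem follows with $\kappa=\kappa_0$. ∎
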